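\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tail}{\bar\Phi}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\BR}{B\!R}
\newcommand{\eps}{\varepsilon}

\title{Sharp Regret Bounds for the Finite-Horizon Gittins Index Strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the regret of the finite-horizon Gittins index strategy for Gaussian bandits up to a bounded term. With horizon $n$ and any Gaussian prior, an arm with gap $\Delta$ costs $(2\log n-3\log\log n)/\Delta+O(1)$. The strategy is therefore asymptotically optimal, which answers a question of Lattimore (2016). The upper bound holds in finite time with $n\Delta^2$ inside the logarithms, and no strategy satisfies such a bound with the coefficient $3$ increased. We also find the second term of the optimal Bayesian regret and show that the Gittins strategy attains it. Finally, with a flat prior and a large number $d$ of arms, its worst-case regret is asymptotic to $\sqrt{2dn\log d}$.
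\end{abstract}

\section{Introduction}

A bandit strategy can be judged on one fixed problem, on the worst problem, or on average over a prior. The finite-horizon Gittins index strategy was proposed as a heuristic for the last criterion. This article gives sharp estimates of its performance under all three.

There are $d\ge2$ arms with unknown means $\mu\in\R^d$. In round $t\le n$ a strategy $\pi$ pulls an arm $I_t$ and observes a reward with law $\mathcal N(\mu_{I_t},1)$. Write $\Delta_i=\max_j\mu_j-\mu_i$, and let $T_i(t)$ count the pulls of arm $i$ in the first $t$ rounds. The regret, and the Bayesian regret for a prior $Q$, are
\[
R^\pi_\mu(n)=\sum_{i=1}^d\Delta_i\,\E T_i(n)\,,\qquad \BR^\pi_Q(n)=\int R^\pi_\mu(n)\,dQ(\mu)\,.
\]
\citet{LR85} proved that a strategy with subpolynomial regret on all problems has regret at least $(2-o(1))\sum_{i:\Delta_i>0}\log(n)/\Delta_i$. Strategies attaining this are called asymptotically optimal. \citet{Lai87} showed that for regular priors the least Bayesian regret grows like $\log^2n$, and found the leading constant.

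The index of \citet{BJK56} and \citet{Git79} is the largest fee per pull at which an arm is worth trying, when one may quit at any later time. Pulling the arm of largest index is Bayesian optimal under geometric discounting, but not for a finite horizon. \citet{Lat16} proved that with a flat prior the finite-horizon strategy nevertheless satisfies
\begin{equation}\label{eq:old}
R_\mu(n)\le C\sum_{i:\Delta_i>0}\Big(\frac{\log n}{\Delta_i}+\Delta_i\Big)\,,\qquad
R_\mu(n)\le C\Big(\sqrt{dn\log n}+\sum_i\Delta_i\Big)
\end{equation}
for an unspecified constant $C$. He left open both asymptotic optimality and finite-time bounds for other priors. The obstacle he identified for the former is a failure probability that appeared to be of order $\log(n)/n$.

As far as we know, \eqref{eq:old} has remained the best guarantee for this strategy. \citet{GF16} and \citet{Kau18} analyse approximations to Gittins indices, and \citet{Rus21} relates the discounted index to a posterior quantile. Among other strategies for Gaussian rewards, the sharpest lower-order terms we know of are due to \citet{RZ24}. Put
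\[
\ell(x)=\log(e^2+x)\,,\qquad h(x)=2\ell(x)-3\log\ell(x)\,.
\]
Apart from its first pull, they bound the cost of an arm with gap $\Delta$ by
\begin{equation}\label{eq:rz}
\frac{h(n)+O(1)}{\Delta}\qquad\text{and}\qquad\frac{2\ell(n\Delta^2)-2\log\ell(n\Delta^2)+O(1)}{\Delta}
\end{equation}
for UCB with a tuned constant confidence level and for Lai's index, respectively. Negative second-order terms had appeared earlier for bounded rewards \citep{HT15}.

\paragraph{Contribution 1 \normalfont(Section \ref{sec:index})}
With posterior variance $1/q$ and $m$ rounds to go, the Gittins index is the upper posterior quantile at a level of order $\min\{1,(q+\ell(m))/m\}$, uniformly in $q$ and $m$. One direction is Lattimore's. The other is new and shows that his lower bound on the index is tight for every variance.

\paragraph{Contribution 2 \normalfont(Section \ref{sec:regret})}
With a flat prior, for all $n$, $d$ and $\mu$,
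\begin{equation}\label{eq:new}
R_\mu(n)\le\sum_{i:\Delta_i>0}\left(\frac{2\ell(n\Delta_i^2)-3\log\ell(n\Delta_i^2)+C}{\Delta_i}+C\Delta_i\right).
\end{equation}
For other Gaussian priors only the constant $C$ changes, and we identify its exponential growth rate in the error of the prior. The bound combines the coefficient $3$ of the first expression in \eqref{eq:rz} with the dependence on $n\Delta^2$ of the second, although our constant, unlike those of Ren and Zhang, is not explicit.

\paragraph{Contribution 3 \normalfont(Section \ref{sec:regret})}
The analysis is tight. For fixed $\mu$, the two sides of \eqref{eq:new} differ by $O(1)$ as $n\to\infty$. With a flat prior the worst-case regret has leading term $\sqrt{2dn\log d}$, including the constant.

\paragraph{Contribution 4 \normalfont(Appendix \ref{sec:bayes})}
For a Gaussian product prior and any fixed $d$, the least Bayesian regret over all strategies is
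\[
\frac\kappa2\big(\log^2n-3\log n\,\log\log n\big)+O(\log n)\,,
\]
where $\kappa/2$ is Lai's constant. The Gittins strategy is within $O(\log n)$ of this optimum. Neither bound in \eqref{eq:rz} integrates to this value. It follows that no strategy satisfies \eqref{eq:new} with a coefficient larger than $3$.

\section{Matching Bounds on the Gittins Index}\label{sec:index}

Let $\theta\sim\mathcal N(\nu,\sigma^2)$, and given $\theta$ let $Y_1,Y_2,\dots$ be independent with law $\mathcal N(\theta,1)$. The index with $m\ge1$ rounds to go is
\[
\gamma(\nu,\sigma^2,m)=\max\Big\{\gamma:\max_{1\le\tau\le m}\E[(\theta-\gamma)\tau]\ge0\Big\}\,,
\]
where $\tau$ ranges over stopping times of $(Y_s)$. The inner maximum is attained, by backward induction. Translation invariance lets us write
\[
\gamma(\nu,1/q,m)=\nu+z(q,m)/\sqrt q\,.
\]
The function $z$ is nonnegative (take $\tau=1$) and nondecreasing in $m$.

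\paragraph{Conventions}
The letters $c$ and $C$ denote positive universal constants whose values may change between occurrences, and $x\asymp y$ means $cy\le x\le Cy$. The standard normal density and upper tail are $\varphi$ and $\tail$. We use freely that $\tail(v)\asymp e^{-v^2/2}/(1+v)$ for $v\ge0$, that $\ell\ge2$ is concave, that $h$ is positive and increasing, and that $\ell(tx)\le\ell(x)+\log t$ and $h(tx)\le h(x)+2\log t$ for $t\ge1$.

\begin{theorem}\label{thm:index}
For all real $q>0$ and integers $m\ge1$,
\[
\tail(z(q,m))\asymp\min\Big\{1,\ \frac{q+\ell(m)}{m}\Big\}\,.
\]
In particular,
\begin{equation}\label{eq:rough}
1+z(q,m)^2\asymp\ell\big(m/\max\{q,1\}\big)\qquad\text{and}\qquad z(q,m)^2\le2\ell(m/q)+C\,.
\end{equation}
\end{theorem}

An upper bound on the index must account for every stopping time. The next lemma does so by showing that a rule which keeps good arms for long cannot discard bad arms too quickly.

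\begin{lemma}\label{lem:compare}
Let $\tau\le m$ be a stopping time, and write $\E_\theta$ for expectation given $\theta$. For all $\theta,\theta'\in\R$,
\[
\E_\theta\tau\le\big(2+m(\theta-\theta')^2\big)\,\E_{\theta'}\tau\,.
\]
\end{lemma}

\begin{proof}
Let $f$ and $f'$ be the densities of $(Y_1,\dots,Y_\tau)$ under $\theta$ and $\theta'$. Squared Hellinger distance is at most relative entropy, so by Wald's identity
$\|\sqrt f-\sqrt{f'}\|_2^2\le\int f'\log(f'/f)=(\theta-\theta')^2\,\E_{\theta'}\tau/2$.
Now multiply $f\le2f'+2(\sqrt f-\sqrt{f'})^2$ by $\tau$, integrate, and use $\tau\le m$ in the last term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:index}]
Write $z=z(q,m)$ and $\beta=e^{z^2/2}$. The lower bound in Theorem~1 of \citet{Lat16} states that, with $\log_+x=\max\{1,\log x\}$,
\[
\beta\ge c\min\Big\{\frac{m}{\log_+^{3/2}(m)},\ \frac{m/q}{\log_+^{1/2}(m/q)}\Big\}\,.
\]
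Hence $1/\tail(z)\asymp\beta\sqrt{\ell(\beta)}\ge c\min\{m/\ell(m),\,m/q\}$, which is the required upper bound on $\tail(z)$.

For the lower bound we may assume $z\ge1$. Take $\nu=0$, let $\tau$ attain the index, and put $g(v)=\E_{v/\sqrt q}\,\tau$. Then
\begin{equation}\label{eq:balance}
\int_{-\infty}^z(z-v)g(v)\varphi(v)\,dv\le\int_z^\infty(v-z)g(v)\varphi(v)\,dv\le\varphi(z)\int_0^\infty w\,g(z+w)e^{-zw}\,dw\,.
\end{equation}
Since $1\le g\le m$, this gives $z/2\le m\varphi(z)/z^2$, and so
\begin{equation}\label{eq:cube}
z^3e^{z^2/2}\le m\,.
\end{equation}
If $z^2\ge\log m$, it follows that $\tail(z)\ge cz^2/m\ge c\ell(m)/m$. Otherwise $\tail(z)\ge\tail(\sqrt{\log m})\ge c\ell(m)/m$ directly.

Next let $g_0=\inf_{[-1,0]}g\ge1$. The left side of \eqref{eq:balance} is at least $zg_0/3$. Since $z+w+1\le z(2+w)$, Lemma \ref{lem:compare} gives
\[
g(z+w)\le\big(2+(m/q)z^2(2+w)^2\big)g_0\,.
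\]
The right side of \eqref{eq:balance} is therefore at most $C(1+m/q)\varphi(z)g_0$. Thus $\tail(z)\ge c\varphi(z)/z\ge c\min\{1,q/m\}$, and the two-sided estimate is proved.

The last inequality also gives the second part of \eqref{eq:rough}. For the first part, take logarithms to get $1+z^2\asymp\ell(m/(q+\ell(m)))$. With $\bar q=\max\{q,1\}$ we have $\bar q\le q+\ell(m)\le2\bar q\,\ell(m/\bar q)$, and $\ell(x/\ell(x))\asymp\ell(x)$.
\end{proof}

\section{Sharp Regret Bounds for the Gittins Index Strategy}\label{sec:regret}

Give arm $i$ a Gaussian prior with mean $\nu_i$ and precision (inverse variance) $p_i\in[0,\infty)$. The flat prior is the case $p_i=0$. The error of the prior, in standard deviations, is
\[
\rho_i=\sqrt{p_i}\,|\nu_i-\mu_i|\,,\qquad\rho=\max_i\rho_i\,.
\]
Draw an infinite reward sequence for each arm in advance, and let $S_{i,s}$ be the sum of the first $s$ rewards of arm $i$ minus $s\mu_i$. After $s$ pulls and with $m$ rounds to go, the index of arm $i$ is
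\begin{equation}\label{eq:index}
\gamma_i(s,m)=\mu_i+\frac{p_i(\nu_i-\mu_i)+S_{i,s}}{q}+\frac{z(q,m)}{\sqrt q}\,,\qquad q=p_i+s\,,
\end{equation}
with the value $+\infty$ when $q=0$. In round $t$ the Gittins strategy pulls an arm maximising
\[
G_i(t)=\gamma_i(T_i(t-1),\,n-t+1)\,,
\]
with ties broken arbitrarily. For the flat prior this is Algorithm~1 of \citet{Lat16}. Its regret is written $R_\mu(n)$.

\begin{theorem}\label{thm:finite}
For all $n$, $d$, $\mu$ and every prior as above,
\[
R_\mu(n)\le\sum_{i:\Delta_i>0}\left(\frac{h(n\Delta_i^2)}{\Delta_i}+C(1+\rho)^5e^{\rho^2/2}\Big(\Delta_i+\frac1{\Delta_i}\Big)\right).
\]
\end{theorem}

The flat prior has $\rho=0$, which gives \eqref{eq:new}. There are two difficulties. First we need the correct probability that the index of a good arm ever falls $\eps$ below its mean. For small $\eps$ this is $O(1/(m\eps^2))$, with no logarithm. Second, $m$ decreases to $1$ during play, and summing this probability over $m$ would bring the logarithm back. For arms with large gaps we avoid this by observing that the indices of \emph{both} of the two best arms must fail, which is summable. The remaining arms are treated together.

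Label the arms so that $\mu_1\ge\dots\ge\mu_d$, and put $\delta=\Delta_2\ge0$. As in \citet{AB09} and \citet{Lat16}, we work with the largest shortfall of an index,
\[
Z_j(m)=\sup_{s\ge0}\big(\mu_j-\gamma_j(s,m)\big)_+\,.
\]
It depends only on the rewards of arm $j$ and is nonincreasing in $m$. Let $K(r)=C_0(1+r)^3e^{r^2/2}$, where $C_0\ge1$ is a sufficiently large universal constant.

\begin{lemma}\label{lem:conc}
Let $\eps>0$, $m\ge1$ and $r=\sqrt{p_j}\,(\mu_j-\eps/2-\nu_j)_+$. Then
\[
\P\{Z_j(m)>\eps\}\le\frac{K(r)(1+\eps^{-2})}{m}\,.
\]
\end{lemma}

The proof is in Appendix \ref{sec:conc}. Note that $r\le\rho_j$. We abbreviate
\[
K_j=K(\rho_j)\,,\qquad\rho_*=\sqrt{p_1}\,(\mu_1-\delta/4-\nu_1)_+\,,\qquad K_*=K(\rho_*)\le K_1\,.
\]
Call a pull of a suboptimal arm $i$ in round $t$ \emph{regular} if $G_i(t)\ge\mu_1-\Delta_i/2$, and \emph{irregular} otherwise. Let $V_i$ be the number of $s\ge0$ with $\gamma_i(s,n)\ge\mu_i+\Delta_i/2$.

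\begin{lemma}\label{lem:regular}
If $\Delta_i>0$, then the expected number of regular pulls of arm $i$ is at most
\[
\frac{h(n\Delta_i^2)}{\Delta_i^2}+C(1+\rho_i^2)\sqrt{K_1}\,(1+\Delta_i^{-2})\,.
\]
Moreover $\E V_i\le1+C(1+\rho_i^2)\,\ell(n\Delta_i^2)/\Delta_i^2$.
\end{lemma}

\begin{proof}
Drop the subscript $i$, so that $\rho$ means $\rho_i$ in this proof. We borrow from \citet{RZ24} the device of replacing every $S_s$ by $\sqrt sN$, for a single standard normal $N$ independent of all rewards. Let $\xi_m=\sqrt{h(m\Delta^2)+C_1}$, with $C_1$ a large universal constant, and
\[
W_m=(\xi_m+N)_+^2+16(\rho+|N|)^2\,.
\]
Then $W_m$ is nondecreasing in $m$, and $\E W_m\le h(m\Delta^2)+C(1+\rho^2)$. We claim that for $s\ge1$, $q=p+s$, $z=z(q,m)$ and $0<a\le\Delta$,
\begin{equation}\label{eq:claim}
p(\nu-\mu)+\sqrt sN+z\sqrt q\ge aq\quad\Longrightarrow\quad a^2s\le W_m\,.
\end{equation}
Put $L=\ell(m\Delta^2)$. For $C_1$ large we have $\xi_m\ge\frac54\sqrt L$. So either $\xi_m+N\ge\sqrt L$ or $|N|\ge\sqrt L/4$, and in both cases $W_m\ge L$. This proves the claim when $s<L/\Delta^2$.

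If $s\ge L/\Delta^2$, then Theorem \ref{thm:index} gives $\tail(z)\ge cLe^{-L}$. Thus either $z^2\le L$ or $e^{z^2/2}\le CL^{-3/2}e^L$, and so $z\le\xi_m$ for $C_1$ large. Since $\sqrt sN\le\sqrt qN+\sqrt p\,|N|$, the hypothesis of \eqref{eq:claim} implies
\[
aq\le(\xi_m+N)_+\sqrt q+(\rho+|N|)\sqrt p\le\frac{a(q+p)}2+\frac{(\xi_m+N)_+^2+(\rho+|N|)^2}{2a}\,.
\]
Rearranging proves \eqref{eq:claim}. Taking $a=\Delta/2$ and $m=n$ gives $\E V_i\le1+4\E W_n/\Delta^2$, and hence the second assertion.

For the first assertion, set aside the first pull of the arm and the rounds with fewer than $\Delta^{-2}$ rounds to go. These account for at most $1+\Delta^{-2}$ pulls. Let $\bar Z_m=\min\{Z_1(m),\Delta/2\}$. A pulled arm has index at least that of arm~1. So each other regular pull corresponds to a different $s\ge1$ for which
\[
\gamma_i(s,m)\ge\mu_i+\Delta-\bar Z_m\quad\text{for some integer }m\in[\Delta^{-2},n]\,.
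\]
The sequence $(\bar Z_m)$ is independent of arm $i$. For each $s$, the probability of this event is therefore unchanged when $S_s$ is replaced by $\sqrt sN$. After the replacement, use \eqref{eq:claim} and the inequality $(1-x)^{-2}\le1+6x$ on $[0,\frac12]$. The event then implies
\[
\Delta^2s\le\max_{\Delta^{-2}\le m\le n}W_m\Big(1+\frac{6\bar Z_m}\Delta\Big)\le W_n+\frac6\Delta\sum_{k\ge0:\,x_k\ge1}W_{2^{k+1}}\bar Z_{2^k}\,,
\]
where $x_k=2^{k+1}\Delta^2$. The sum of the probabilities over $s\ge1$ is thus at most $\Delta^{-2}$ times the expectation of the right side. By Lemma \ref{lem:conc},
\[
\E\bar Z_m\le\int_0^{\Delta/2}\Big(\min\Big\{1,\frac{K_1}m\Big\}+\min\Big\{1,\frac{K_1}{m\eps^2}\Big\}\Big)d\eps\le\Big(\frac\Delta2+2\Big)\sqrt{\frac{K_1}m}\,.
\]
By independence, the expectation in question is at most
\[
\E W_n+C(1+\rho^2)(1+\Delta)\sqrt{K_1}\sum_{k:\,x_k\ge1}\frac{\ell(x_k)}{\sqrt{x_k}}\,.
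\]
The last sum is bounded by a universal constant, and $(1+\Delta)/\Delta^2\le2(1+\Delta^{-2})$.
\end{proof}

\begin{lemma}\label{lem:far}
If $\Delta_i>4\delta$, then the expected number of irregular pulls of arm $i$ is at most $C\sqrt{K_1K_2}\,(1+\Delta_i^{-2})$.
\end{lemma}

\begin{proof}
At an irregular pull every index is below $\mu_1-\Delta_i/2\le\mu_2-\Delta_i/4$. If $m$ rounds remain, then both $Z_1(m)$ and $Z_2(m)$ exceed $\Delta_i/4$. By independence and Lemma \ref{lem:conc}, this has probability at most $\min\{1,A^2/m^2\}$, where $A=\sqrt{K_1K_2}\,(1+16\Delta_i^{-2})$. The sum over $m\ge1$ is at most $2A$.
\end{proof}

Let $J$ be the number of rounds with $G_1(t)<\mu_1-\delta/2$. The irregular pulls of all arms with $0<\Delta_i\le4\delta$ together cost at most $4\delta J$.

\begin{lemma}\label{lem:near}
If $\delta>0$, then $\delta\,\E J\le C(1+\delta)\sqrt{K_*n}$. If $n\delta^2\ge1$, then also
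\[
\delta\,\E J\le CK_*\sum_{i\ge2}(1+\rho_i^2)\Big(\Delta_i+\frac1{\Delta_i}\Big)\,.
\]
\end{lemma}

\begin{proof}
Put $A=K_*(1+4\delta^{-2})$, so that $\P\{Z_1(m)>\delta/2\}\le A/m$. Let $J'$ be the number of $m\le n$ with $Z_1(m)>\delta/2$. Then $J\le J'$ and $\E J'\le\sum_{m\le n}\sqrt{A/m}\le2\sqrt{An}$. This is the first bound. For the second, define
\begin{align*}
F_1&=\{Z_1(\lceil n/2\rceil)>\delta/2\}\,,\qquad F_2=\Big\{\sum\nolimits_{i\ge2}V_i>n/4\Big\}\,,\\
F_3&=\{\text{for some $s\ge n/4$, the posterior mean of arm 1 after $s$ pulls is below }\mu_1-\delta/2\}\,.
\end{align*}
Off $F_1$, each arm $i\ge2$ is pulled at most $V_i$ times in the first $\lceil n/2\rceil$ rounds, and none of these rounds contributes to $J$. Off $F_1\cup F_2$, arm 1 is thus pulled at least $n/4$ times in these rounds. An index is never below the posterior mean, so $J=0$ off $F_1\cup F_2\cup F_3$. Since $F_2$ is independent of $J'$,
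\[
\E J\le n\P(F_1)+n\P(F_3)+\P(F_2)\,\E J'\,.
\]
The first term is at most $2A$. On $F_3$, some $s\ge n/4$ satisfies $-S_{1,s}+\rho_*\sqrt{p_1}>(p_1+s)\delta/4$. Hence
\[
\delta/4<\sup_{s\ge n/4}|S_{1,s}|/s+2\rho_*/\sqrt n\,.
\]
By Doob's inequality for the reverse martingale $S_{1,s}/s$, the supremum has second moment at most $16/n$. Therefore $n\P(F_3)\le C(1+\rho_*^2)/\delta^2\le CA$. After multiplication by $\delta$, the first two terms contribute at most $CK_*(\delta+1/\delta)$.

For the third term, $n\Delta_i^2\ge1$ implies $\ell(n\Delta_i^2)\le C\sqrt n\,\Delta_i$. Markov's inequality and Lemma \ref{lem:regular} give
\[
\delta\,\P(F_2)\,\E J'\le\frac{8\delta\sqrt A}{\sqrt n}\sum_{i\ge2}\E V_i\le C\sqrt{K_*}\sum_{i\ge2}(1+\rho_i^2)(1+\delta)\Big(1+\frac1{\Delta_i}\Big)\,.
\]
Finally $(1+\delta)(1+1/\Delta_i)\le2(\Delta_i+1/\Delta_i)$, because $\delta\le\Delta_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
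Bound the cost of each arm with $\Delta_i<n^{-1/2}$ by $n\Delta_i$. For the other arms use Lemmas \ref{lem:regular} and \ref{lem:far}. What remains is at most $4\delta\,\E J$. We bound this by $4n\delta$ if $\delta<n^{-1/2}$, and by Lemma \ref{lem:near} otherwise. With $\Lambda=C(1+\rho^2)(\sqrt{K_1K_2}+K_*)$, the result is
\begin{equation}\label{eq:refined}
R_\mu(n)\le5n\sum_{i:\Delta_i<n^{-1/2}}\Delta_i+\sum_{i:\Delta_i\ge n^{-1/2}}\left(\frac{h(n\Delta_i^2)}{\Delta_i}+\Lambda\Big(\Delta_i+\frac1{\Delta_i}\Big)\right).
\end{equation}
The nonzero terms of the first sum satisfy $n\Delta_i\le1/\Delta_i$, and $\Lambda\le C(1+\rho)^5e^{\rho^2/2}$.
\end{proof}

\paragraph{Exact asymptotic regret}
Our matching lower bounds all come from one estimate of the time an index needs to fall to a given level. For $a>0$ define
\[
U_i(a,m)=\min\{s\ge0:\gamma_i(s,m)\le\mu_i+a\}\,,\qquad u(a,m)=\min\big\{m,\ \lceil9\ell(ma^2)/a^2\rceil\big\}\,.
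\]

\begin{lemma}\label{lem:passage}
For all $a>0$ and $m\ge1$,
\[
a^2\,\E\min\{U_i(a,m),u(a,m)\}\ge h(ma^2)-C(1+\rho_i^2+a^2+p_ia^2)\,.
\]
\end{lemma}

The lemma is proved in Appendix \ref{sec:passage}.

\begin{theorem}\label{thm:asymptotic}
Fix $\mu$ and a prior as above. As $n\to\infty$, every suboptimal arm satisfies
\[
\E T_i(n)=\frac{2\log n-3\log\log n}{\Delta_i^2}+O(1)\,.
\]
\end{theorem}

\begin{proof}
Theorem \ref{thm:finite} bounds $\sum_i\Delta_i\E T_i(n)$ from above, so it suffices to prove the lower bound for each arm. Let $k=\lfloor n/(5d)\rfloor$, $m=\lceil n/2\rceil$ and $a=\Delta_i+n^{-1/4}$. Let $F$ be the event that the suboptimal arms receive more than $n/4$ pulls in total, or that $\gamma_j(k,n)>\mu_1+n^{-1/4}$ for some optimal arm $j$. We have $\P(F)=O(\log(n)/n)$. For the first alternative this is Markov's inequality with Theorem \ref{thm:finite}. For the second it is a Gaussian tail bound, since $z(p_j+k,n)=O(1)$.

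Off $F$, some optimal arm $j$ receives its $(k+1)$st pull in a round $t\le m$. In that round
\[
\gamma_i(T_i(t-1),m)\le G_i(t)\le G_j(t)\le\gamma_j(k,n)\le\mu_i+a\,,
\]
so $T_i(n)\ge U_i(a,m)$. By Lemma \ref{lem:passage},
$\E T_i(n)\ge h(ma^2)/a^2-O(1)-u(a,m)\P(F)$.
The last term tends to zero, and the first equals $(2\log n-3\log\log n)/\Delta_i^2+O(1)$.
\end{proof}

\paragraph{Worst-case regret}
The factor $\sqrt{\log n}$ in \eqref{eq:old} can be replaced by $\sqrt{\log d}$, and by nothing smaller.

\begin{theorem}\label{thm:worst}
With the flat prior, for all $n$, $d$ and $\mu$,
\[
R_\mu(n)\le\sqrt{2dn\log d}+C\sqrt{dn/\log d}+C\sum_i\Delta_i\,.
\]
Moreover $\sup_{\mu\in[0,1]^d}R_\mu(n)=(1+o(1))\sqrt{2dn\log d}$ as $d\to\infty$, uniformly in $n\ge2d\log d$.
\end{theorem}

The proof is in Appendix \ref{sec:worst}.

\section{Discussion}

The finite-horizon Gittins strategy is asymptotically optimal for every Gaussian prior, and its Bayesian regret is optimal to second order. It is minimax optimal up to a constant for bounded $d$. For large $d$ it loses a factor of order $\sqrt{\log d}$ to strategies such as MOSS \citep{AB09} and AdaUCB \citep{Lat18}.

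\paragraph{The price of a poor prior}
The exponent $\rho^2/2$ in Theorem \ref{thm:finite} cannot be replaced by $\alpha\rho^2$ with $\alpha<1/2$. Take $d=2$, $p_1=p_2=1$, $\nu=(0,\rho-1)$ and $\mu=(\rho,\rho-1)$, with $\rho\ge3$ and $n=\lfloor e^{(\rho-2)^2/2}\rfloor$. By \eqref{eq:cube}, the index of arm 1 is at most $\rho-2$ until it is pulled. The index of arm 2 exceeds $\rho-2$ as long as $S_{2,s}>-s-1$. By the maximal inequality for the martingale $\exp(-2S_{2,s}-2s)$, this holds for all $s$ with probability at least $1-e^{-2}$. So $R_\mu(n)\ge(1-e^{-2})n$.

\paragraph{Lower-order terms}
We have not identified the $O(1)$ term in Theorem \ref{thm:asymptotic}. Nor do we know whether the gap between the Gittins strategy and the Bayesian optimum is $o(\log n)$. Both questions seem to require the constants hidden in Theorem \ref{thm:index}.

\paragraph{Other reward distributions}
The proofs of Lemmas \ref{lem:compare} and \ref{lem:far}, and the reduction to one-armed problems in Appendix \ref{sec:bayes}, make little use of normality. The boundary crossing estimates rely on it heavily, and the extension to exponential families is not addressed here.

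\appendix

\section{Comparison with the Bayesian Optimum}\label{sec:bayes}

Fix $d\ge2$ and $Q=\prod_i\mathcal N(\nu_i,1/p_i)$ with all $p_i>0$. The arms are no longer assumed sorted. Let $f_i$ be the prior density of $\mu_i$, and put
\[
\lambda_i=\max_{j\ne i}\mu_j\,,\qquad\kappa=\sum_{i=1}^d\E f_i(\lambda_i)\,.
\]
In this appendix expectations include $\mu\sim Q$, and the constants in $O(\cdot)$ may depend on $Q$.

\begin{theorem}\label{thm:bayes}
The optimal Bayesian regret $\inf_\pi\BR^\pi_Q(n)$, the Bayesian regret of the Gittins strategy with prior $Q$, and that of the Gittins strategy with the flat prior are all
\[
\frac\kappa2\big(\log^2n-3\log n\,\log\log n\big)+O(\log n)\,.
\]
\end{theorem}

The leading term agrees with that of \citet{Lai87}. The lower bound below reduces the problem to one-armed bandits, whose optimal rule goes back to \citet{BJK56} and whose continuous-time asymptotics were studied by \citet{CR65}.

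\begin{proof}
The density $g_i$ of $\lambda_i-\mu_i$ is a convolution with a Gaussian density. It is therefore bounded and Lipschitz, and $g_i(0)=\E f_i(\lambda_i)$. Hence
\[
M_n:=\sum_i\E\Big[\ind{n^{-1/2}\le\Delta_i\le1}\frac{h(n\Delta_i^2)}{\Delta_i}\Big]=\kappa\int_{n^{-1/2}}^1\frac{h(nx^2)}x\,dx+O(\log n)\,.
\]
Substitute $v=\log(nx^2)$ and use $h(e^v)=2v-3\log(2+v)+O(1)$. This shows that $M_n$ has the expansion in the statement.

\emph{Upper bound.} We integrate \eqref{eq:refined}. Its first sum contributes $O(1)$, and the terms involving $h$ contribute $M_n+O(\log n)$. For the terms involving $\Lambda$ it suffices to show that, for some $\eta>0$,
\begin{equation}\label{eq:integrable}
\Lambda\prod_jf_j(\mu_j)=O\big(e^{-\eta\|\mu\|^2}\big)\,.
\end{equation}
Indeed, integrating over $\mu_i$ first then bounds the term for arm $i$ by $O(\log n)$.

For the flat prior $\Lambda$ is constant, so \eqref{eq:integrable} holds. For the prior $Q$, treat each ordering of the means separately, relabelled as $\mu_1\ge\dots\ge\mu_d$. The prior density is proportional to $\exp(-\sum_j\rho_j^2/2)$, which handles $\sqrt{K_1K_2}$. For $K_*$ we have $\rho_*^2-\sum_j\rho_j^2=\Psi(\mu)+O(1+\|\mu\|)$, where
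\[
\Psi(\mu)=p_1\big(\tfrac34\mu_1+\tfrac14\mu_2\big)_+^2-\sum_jp_j\mu_j^2\,.
\]
On the closed cone of sorted vectors, the first term is at most $p_1\mu_1^2$. So $\Psi<0$ if $\mu_j\ne0$ for some $j\ge2$, and otherwise $\Psi\le-\frac7{16}p_1\mu_1^2$. By homogeneity and compactness, $\Psi$ is at most a negative multiple of $\|\mu\|^2$ on the cone. This proves \eqref{eq:integrable}.

\emph{Lower bound.} Consider any strategy, and let $n\ge2d$, $k=\lfloor n/d\rfloor$ and $\tau_i=\min\{T_i(n),k\}$. Almost surely there is a unique best arm $j$. Since $\sum_iT_i(n)\ge dk$, we have $\sum_{i\ne j}(T_i(n)-k)_+\ge k-\tau_j$. Each of these excess pulls costs at least $\mu_j-\lambda_j$. Therefore
\begin{equation}\label{eq:reduction}
\sum_i\Delta_iT_i(n)\ge\sum_i\Big((\lambda_i-\mu_i)_+\,\tau_i+(\mu_i-\lambda_i)_+\,(k-\tau_i)\Big)\,.
\end{equation}

Fix $i$. Condition on the means and entire reward sequences of the other arms, and on the internal randomness of the strategy. Then $\lambda_i$ is a constant, $\mu_i$ has its prior law, and $\tau_i\in\{0,\dots,k\}$ is a stopping time for the rewards of arm $i$. The $i$th term of \eqref{eq:reduction} equals $k(\mu_i-\lambda_i)_+-(\mu_i-\lambda_i)\tau_i$. By backward induction, its expectation is minimised by stopping as soon as no continuation has positive value. By the definition of the index, this rule is
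\[
\tau_i^*=\min\big(\{0\le s<k:\gamma_i(s,k-s)\le\lambda_i\}\cup\{k\}\big)\,,
\]
with the index computed from $Q$.

Let $m=\lfloor k/2\rfloor$. If $\Delta_i>0$, monotonicity of the index in the horizon gives $\tau_i^*\ge\min\{U_i(\Delta_i,m),m\}$. Take expectations in \eqref{eq:reduction}, replace $\tau_i$ by $\tau_i^*$, and then drop the second, nonnegative, summand. Applying Lemma \ref{lem:passage} conditionally on $\mu$ yields
\[
\BR^\pi_Q(n)\ge\sum_i\E\Big[\ind{n^{-1/2}\le\Delta_i\le1}\,\frac{h(n\Delta_i^2)-2\log(n/m)-C(2+p_i+\rho_i^2)}{\Delta_i}\Big]\,.
\]
Both $n/m$ and $(1+\rho_i^2)f_i(\mu_i)$ are bounded, so the right side is $M_n-O(\log n)$.
\end{proof}

\begin{corollary}
Fix $d\ge2$, $\alpha>3$ and $C<\infty$. No family of strategies, one for each horizon, satisfies \eqref{eq:new} for all $n$ and $\mu$ with $\alpha$ in place of $3$.
\end{corollary}

\begin{proof}
Take $Q$ to be standard Gaussian. On the set where some gap lies in $(0,1/n)$, the trivial bound $n\max_i\Delta_i$ integrates to $O(1)$. On the complement, the supposed bound integrates to at most $\frac\kappa2(\log^2n-\alpha\log n\log\log n)+O(\log n)$, by the calculation of $M_n$. This contradicts Theorem \ref{thm:bayes}.
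\end{proof}

\section{Proof of Lemma \ref{lem:conc}}\label{sec:conc}

Drop the subscript $j$. Let $B$ be a standard Brownian motion and $\mathcal Q=\{p,p+1,\dots\}\cap[1,\infty)$. The main step is to show that for every $\eps>0$,
\begin{equation}\label{eq:cross}
\P\big\{\exists q\in\mathcal Q:B_q\ge z(q,m)\sqrt q+\eps q\big\}\le\frac C{m\eps^2}\,.
\end{equation}
The saving over \citet{Lat16} comes from keeping the cross term between the two parts of the boundary.

Let $u=2^k$ with $k\ge0$, and $\mathcal Q_k=\mathcal Q\cap[u,2u)$. For $v\ge0$,
\begin{equation}\label{eq:block}
\P\{\exists q\in\mathcal Q_k:B_q\ge v\sqrt q\}\le C\min\{u,1+v^2\}\,\tail(v)\,.
\end{equation}
The factor $u$ comes from a union bound. For the other factor, cut $[u,2u]$ into $\lceil1+v^2\rceil$ equal intervals. By the reflection principle, an interval $[b,b']$ contributes at most $2\tail(v')$, where $v'=v\sqrt{b/b'}$. Since $v'^2\ge\max\{v^2-1,v^2/2\}$, we have $\tail(v')\le C\tail(v)$.

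Suppose $\mathcal Q_k$ is nonempty. Put $\zeta=\min_{q\in\mathcal Q_k}z(q,m)$, $l=\ell(m/u)$ and $x=\eps\sqrt u$. Theorem \ref{thm:index} and the inequality $\ell(m)\le l+\log u$ give
\[
1+\zeta^2\asymp l\,,\qquad\tail(\zeta)\le C(u+l)/m\,.
\]
Apply \eqref{eq:block} with $v=\zeta+x$, and use $\tail(\zeta+x)\le\tail(\zeta)e^{-\zeta x-x^2/2}$. The contribution of $\mathcal Q_k$ to \eqref{eq:cross} is at most
\[
C\min\{u,l\}\,\frac{u+l}m\,(1+x^2)e^{-\zeta x-x^2/2}\le\frac{Cul}m\,e^{-(1+\zeta)x}\le\frac{Cw_k}m\,e^{-c\eps\sqrt{w_k}}\,,
\]
where $w_k=2^k\ell(m/2^k)$. Since $\ell\ge2$, we have $w_{k+1}\ge(2-\log2)w_k\ge1.3\,w_k$. Consequently
\[
\sum_k\eps^2w_ke^{-c\eps\sqrt{w_k}}\le C\sum_k\min\Big\{\eps^2w_k,\frac1{\eps^2w_k}\Big\}\le C\,,
\]
which proves \eqref{eq:cross}.

It remains to account for the prior. By \eqref{eq:index}, if $Z(m)>\eps$, then some $s\ge0$ with $q=p+s>0$ satisfies
\begin{equation}\label{eq:fail}
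r\sqrt p-S_s\ge z(q,m)\sqrt q+\eps q/2\,.
\end{equation}
If this holds with $q<1$, then $s=0$ and we have the deterministic inequality $z(p,m)\le r$. Theorem \ref{thm:index} then gives $\tail(r)\le C\ell(m)/m\le C(1+r^2)/m$. Hence $m\le K(r)$ and the lemma is trivial.

Otherwise \eqref{eq:fail} can hold only with $q\in\mathcal Q$. Realise $-S_s$ as $B_{p+s}-B_p$. The event $\{B_p\ge r\sqrt p\}$ is independent of $(S_s)$ and has probability at least $\tail(r)$, also when $p=0$. Together with \eqref{eq:fail}, it implies the event in \eqref{eq:cross} with $\eps/2$ in place of $\eps$. Thus $\tail(r)\,\P\{Z(m)>\eps\}\le C/(m\eps^2)$, and the lemma follows. \qed

\section{Proof of Lemma \ref{lem:passage}}\label{sec:passage}

Drop the subscript $i$ and the arguments of $U$ and $u$. Put
\[
L=\ell(ma^2)\,,\qquad D=1+\rho^2+a^2+pa^2\,,\qquad b=p(\nu-\mu)\,,
\]
so that $|b|=\rho\sqrt p$. Since $h(ma^2)\le2L$, we may assume $L\ge C_2D$ for a universal constant $C_2$ as large as we please. Then $ma^2\ge e^L/2\ge10L$, and so $9L\le a^2u\le10L$.

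Consider $s\le u$ with $q=p+s>0$. We have $a^2q\le11L$. Also $a^2\ell(m)\le(1+a^2)L$, by concavity if $a\le1$ and by monotonicity if $a\ge1$. Theorem \ref{thm:index} gives $\tail(z(q,m))\le CDLe^{-L}$. Thus either $z(q,m)^2\ge2L$ or $e^{-z(q,m)^2/2}\le CDL^{3/2}e^{-L}$. In both cases
\begin{equation}\label{eq:zlow}
z(q,m)^2\ge H:=h(ma^2)-2\log D-C\,,
\end{equation}
and $L\le H\le2L$ when $C_2$ is large.

Let $u_0=L/(16a^2)$ and $E=\{u_0\le U\le u\}$. We first show that $\P(E^c)\le C/L$.

Suppose $U=s<u_0$, and write $z=z(q,m)\ge\sqrt L$. Then $a\sqrt q\le z/3$ and $\rho\le z/6$, so \eqref{eq:index} gives $-S_s\ge z\sqrt q/2$. In particular $s\ge1$. For $q\in[2^k,2^{k+1})$ we have $z^2\ge c\ell(m/2^k)$ by \eqref{eq:rough}. The maximal inequality $\P\{\max_{s\le t}(-S_s)\ge y\}\le e^{-y^2/(2t)}$ bounds the contribution of this range of $q$ by $(2^k/m)^c$. Summing over $2^k\le L/a^2$ gives
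\[
\P\{U<u_0\}\le C\big(L/(ma^2)\big)^c\le C/L\,.
\]
Now suppose $U>u$, and take $q=p+u$. Then $a\sqrt q\ge3\sqrt L$, while $z(q,m)+\rho\le2\sqrt L$ by \eqref{eq:rough}. Hence $S_u\ge\sqrt{uL}$, which has probability at most $e^{-L/2}$. This proves $\P(E^c)\le C/L$.

Let $\tau=\min\{U,u\}$ and $X=b+S_\tau$. On $E$, with $q=p+\tau$, we have $0\le z(q,m)\sqrt q\le aq-X$. Squaring, dividing by $q$ and using \eqref{eq:zlow} gives
\[
H\le a^2(p+\tau)-2aX+X^2/u_0\,.
\]
The right side is always at least $-a^2u_0\ge-L$. Wald's identities give $\E X=b$ and $\E X^2\le b^2+u$. Taking expectations,
\[
H-3L\,\P(E^c)\le a^2\E\tau+pa^2+2|ab|+(u+b^2)/u_0\,.
\]
Finally $|ab|\le D$, $u/u_0\le160$ and $b^2/u_0\le16D^2/L\le16D$. Therefore $a^2\E\tau\ge h(ma^2)-CD$. \qed

\section{Proof of Theorem \ref{thm:worst}}\label{sec:worst}

\emph{Upper bound.} Lemma \ref{lem:near} bounds $4\delta\,\E J$ by $C\sqrt n$ when $\delta\le1$, and by $C\sum_i\Delta_i$ when $\delta\ge1$. By Lemmas \ref{lem:regular} and \ref{lem:far}, the expected number of other pulls of a suboptimal arm $i$ is at most $C+t_i$, for numbers $t_i\ge0$ satisfying
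\[
\sum_it_i\le n\,,\qquad\Delta_i^2t_i\le h(n\Delta_i^2)+C\,.
\]
Put $\eps=\sqrt{d\log(d)/(2n)}$. Then $h(4n\eps^2)=h(2d\log d)\le2\log d+C$, and $h(n\Delta_i^2)\le h(4n\eps^2)+2\Delta_i/\eps$. Since $(\Delta_i-\eps)_+\le\min\{\Delta_i,\Delta_i^2/(4\eps)\}$,
\[
\Delta_it_i\le\eps t_i+(\Delta_i-\eps)_+t_i\le\eps t_i+\frac{2\log d+C}{4\eps}\,.
\]
The sum over $i$ is at most $\sqrt{2dn\log d}+C\sqrt{dn/\log d}$. The term $C\sqrt n$ is absorbed in the second summand. For $\mu\in[0,1]^d$ and $n\ge2d\log d$, we also have $\sum_i\Delta_i\le d=o(\sqrt{dn\log d})$.

\emph{Lower bound.} Fix $\eta\in(0,1/4)$ and put
\[
b=\sqrt{2d\log(d)/n}\le1\,,\qquad\Delta=(1-\eta)b\,,\qquad a=(1-\eta/2)b\,,\qquad m=\lceil\eta n\rceil\,.
\]
Take $\mu=(\Delta,0,\dots,0)$. Limits below are as $d\to\infty$ and are uniform in $n\ge2d\log d$.

We have $h(ma^2)=(2+o(1))\log d$ and $u(a,m)=O(n/d)$. The variables $\min\{U_i(a,m),u(a,m)\}$ for $i\ge2$ are independent. By Lemma \ref{lem:passage} each has mean at least $(1-o(1))(1-\eta/2)^{-2}n/d$, and their sum has variance $O(n^2/d)$. By Chebyshev's inequality, $\sum_{i\ge2}U_i(a,m)>n$ with probability $1-o(1)$. On this event, whenever at least $m$ rounds remain, some arm $i\ge2$ has had fewer than $U_i(a,m)$ pulls and so has index greater than $a$.

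Also $z(m,n)=O(1)$ by \eqref{eq:rough}, while $(a-\Delta)\sqrt m\to\infty$. So $\gamma_1(m,n)\le a$ with probability $1-o(1)$. When both events occur, arm 1 cannot receive its $(m+1)$st pull until fewer than $m$ rounds remain, and hence $T_1(n)\le2m$. Therefore
\[
R_\mu(n)\ge(1-o(1))(1-2\eta)(1-\eta)\sqrt{2dn\log d}\,.
\]
Letting $\eta\to0$ completes the proof. \qed

\end{document}
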